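# Robust Markowitz portfolio selection under ambiguity on the law of the covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve a robust continuous-time mean-variance problem in which the law of the spot covariance matrix is known to lie in a given set, while its dynamics are arbitrary. The drift may vary in closed convex sets that exclude zero. We assume first-moment bounds, and that the possible laws of the risk premium either have a least element for second-order stochastic dominance or form a convex compact set. Under the Continuum Hypothesis, which Ismail and Pham also assume, the game has a saddle point. The worst-case model is a rank-based McKean–Vlasov diffusion, and the value is computed from a scalar equation of porous medium type, for any number of assets. The value found by Ismail and Pham is the case where all laws on a compact set are allowed. For one asset with known drift and uniformly distributed volatility, we obtain the value and an optimal strategy explicitly. If the variance has instead a Gamma law with shape greater than one, the logarithm of the best guaranteed Sharpe ratio grows like the square root of the horizon, and we find the exact constant.

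## 1 Introduction

In the portfolio theory of Markowitz [17], an investor balances the mean of terminal wealth against its variance. In a Black–Scholes market with drift $b$ and covariance matrix $\Sigma$, the dynamic problem was solved by Zhou and Li [23]. Its value depends on the market only through the squared risk premium $R=b^\top\Sigma^{-1}b$, and the best Sharpe ratio at horizon $T$ is $\sqrt{e^{RT}-1}$.

Ismail and Pham [10] allowed the covariance to be any process with values in a compact set $\Gamma$. Under a concavity condition, their main result (Theorem 4.1 there) says that the worst case is the constant matrix minimizing $R$ over $\Gamma$. Pham, Wei and Zhou [20] extended this separation principle to ambiguous drifts and to sets that vary with time. Kim and Wong [15] recently treated a broad class of objectives and controls, for coefficients in a compact convex set. In these works the coefficients are constrained along each path, and the worst-case coefficients are deterministic.

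Such a constraint has two drawbacks. It excludes unbounded volatility, and hence the Heston model. It also cannot express that high volatility is rare, although a volatility histogram is easier to estimate than volatility dynamics. Distributional information of a different kind, an invariant law for the state process, is used for long-run growth maximization in [14, 11]. Moment-constrained preferences for ambiguous volatility are proposed in [8].

In this paper we only require that, at almost every time, the *law* of $\Sigma_t$ belongs to a set $\mathcal N$. Persistence, volatility of volatility and correlation with returns are left free. The drift may be ambiguous too, within closed convex sets that exclude zero. The setting of [10] corresponds to the set of all laws on $\Gamma$.

Our main result, Theorem 4.1, is a separation principle for laws. It assumes bounded first moments, and that the laws of the risk premium have a least element or form a convex compact set. In the first case, let $q$ be the quantile function of the least law, let $A(v)=\int_0^v q$, and solve
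$$\partial_tG=\tfrac12(\partial_{xx}+\partial_x)A(G),\qquad G(0,x)=1_{\{x<0\}}.$$
Then $M^*=2\int e^{2x}G(T,x)\,dx$ replaces $e^{RT}$ in the value and in the best guaranteed Sharpe ratio. In the second case one also minimizes over time-dependent laws. The worst-case model assigns the lowest risk premia to the scenarios in which the growth-optimal portfolio has done worst. An extreme leverage effect thus appears as a consequence of robustness.

We then measure what distributional information is worth when the drift is known. For one asset with uniformly distributed volatility, we compute $M^*$ and an optimal feedback strategy. If only the mean covariance is known to lie in a convex compact set, dynamic trading cannot improve on a constant position. If the variance of a single asset has the stationary law of a Heston model satisfying the strict Feller condition, then $\log M^*$ is asymptotic to an explicit multiple of $\sqrt T$.

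Several tools come from earlier work. Rank-based diffusions and their parabolic equations are studied in [21, 12, 2], and porous medium equations arise in martingale transport in [9]. We use the propagation of convexity of [3], and medial limits as a substitute for compactness, as in [1]. To our knowledge, the identification of the rank-based diffusion as the worst case of this game is new, as are the resulting formulas for the value.

There are three limitations. Our strategies use the spot covariance, which is observable from the price path. In general the exactly optimal strategy is a generalized limit of Lipschitz feedback strategies, and we give it explicitly only in the examples. Finally, we do not treat the variant in [10, Section 5], where the mean and the variance are evaluated under different priors.

Section 2 sets up the game. Section 3 introduces the rank-based model and proves a verification theorem. Section 4 contains the main theorem and three examples, and Section 5 deals with the Sharpe ratio. The rank-based diffusion is constructed in the Appendix.

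## 2 Problem formulation

The interest rate is zero. The cumulative returns of $d$ risky assets are given by the canonical process $B$ on $\Omega=\{\omega\in C([0,T];\mathbb R^d):\omega(0)=0\}$. Let $\mathbb S$ be the set of positive definite $d\times d$ matrices. The quadratic variation of $B$ can be computed path by path [13]. We write $\Sigma_t$ for its left derivative when this exists in $\mathbb S$, and set $\Sigma_t=I$ otherwise.

For each $\Sigma\in\mathbb S$ we are given a nonempty closed convex set $\Delta(\Sigma)\subset\mathbb R^d\setminus\{0\}$ of possible drifts. A known drift is the case $\Delta=\{b\}$. Let $\hat b(\Sigma)$ minimize $b^\top\Sigma^{-1}b$ over $\Delta(\Sigma)$. We assume that $\hat b$ is Borel, and put
$$a(\Sigma)=\Sigma^{-1}\hat b(\Sigma),\qquad R(\Sigma)=\hat b(\Sigma)^\top\Sigma^{-1}\hat b(\Sigma)>0 .$$
We call $R$ the risk premium. The first-order condition for $\hat b$ reads
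$$a(\Sigma)^\top\Sigma\,a(\Sigma)=R(\Sigma)\le a(\Sigma)^\top b,\qquad b\in\Delta(\Sigma).\tag{2.1}$$

Let $\mathcal N$ be a nonempty Borel set of probability laws on $\mathbb S$. The set $\mathcal P$ of *priors* consists of the laws $\mathbb P$ on $\Omega$ under which
$$dB_t=b_t\,dt+\Sigma_t^{1/2}dW_t$$
for a Brownian motion $W$ and a predictable process $b$, with
$$b_t\in\Delta(\Sigma_t),\qquad \int_0^Tb_t^\top\Sigma_t^{-1}b_t\,dt<\infty\ \text{ a.s.},\qquad \mathbb P\circ\Sigma_t^{-1}\in\mathcal N\ \text{ for a.e. }t .$$

Let $\mathcal R=\{\mu\circ R^{-1}:\mu\in\mathcal N\}$ be the set of possible laws of the risk premium. Except in Section 4.3, we assume the following.

**(H)** We have $\bar m:=\sup_{\mu\in\mathcal N}\int R\,d\mu<\infty$ and $\sup_{\mu\in\mathcal N}\int\operatorname{tr}\Sigma\,\mu(d\Sigma)<\infty$. Moreover, at least one of the following holds:

- **(a)** $\mathcal R$ has a least element $\underline\nu$ for second-order stochastic dominance. That is, $\int g\,d\nu\le\int g\,d\underline\nu$ for all $\nu\in\mathcal R$ and all bounded convex nonincreasing $g$.
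- **(b)** $\mathcal R$ is convex, and compact for weak convergence on $(0,\infty)$.

**Examples.** Let the drift be known. Condition (a) holds when $\mathcal N$ is a single law, and when it is the set of all laws on a compact set $\Gamma\subset\mathbb S$. Condition (b) holds for every weakly closed convex set of laws on $\Gamma$, such as a Wasserstein ball. It also holds for the moment class $\{\mu:\int(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1})\,d\mu\le K\}$.

A strategy is a map $\alpha:[0,T]\times\Omega\to\mathbb R^d$ that, under each prior, agrees $dt\otimes\mathbb P$-a.e. with a predictable process. Its wealth is $X^\alpha=x_0+\int\alpha^\top dB$. We call it admissible, and write $\alpha\in\mathcal A$, if
$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[\int_0^T\alpha_t^\top\Sigma_t\alpha_t\,dt+\sup_{t\le T}|X_t^\alpha|^2\Big]<\infty .$$
For $\lambda>0$, the robust problem is
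$$V_0=\inf_{\alpha\in\mathcal A}\sup_{\mathbb P\in\mathcal P}J(\alpha,\mathbb P),\qquad J(\alpha,\mathbb P)=\lambda\operatorname{Var}_{\mathbb P}(X_T^\alpha)-\mathbb E_{\mathbb P}[X_T^\alpha].\tag{2.2}$$

We shall use the scalar processes
$$R_t=R(\Sigma_t),\qquad L_t=\int_0^ta(\Sigma_s)^\top dB_s,\qquad H_t=\exp\Big(-L_t+\frac12\int_0^tR_s\,ds\Big).$$
By (2.1), under every prior $d\langle L\rangle_t=R_t\,dt$, and the drift rate of $L$ is at least $R_t$. When $b_t=\hat b(\Sigma_t)$, the process $H$ is the state-price density and $1/H$ is the growth-optimal portfolio.

**Remark 2.1.** As in [10, Remark 2.3], we assume the Continuum Hypothesis throughout. It provides a medial limit [18]. This is a linear functional $\operatorname{lim\,med}$ on bounded sequences, lying between $\liminf$ and $\limsup$. Applied to a uniformly bounded sequence of measurable functions, it gives a universally measurable function and commutes with integration against any finite measure.

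By [19, Theorem 2.2 and Lemma 2.5], stochastic integrals against $B$, and càdlàg limits in probability of such processes, then have versions common to all priors. Picard iteration extends this to solutions of Lipschitz equations driven by $L$.

## 3 McKean–Vlasov approach

A *flow* is a Borel map $\nu:[0,T]\to\mathcal R$, and $\mathcal V$ is the set of flows. The laws of $R_t$ under a prior form a flow, up to a null set of times. Given a flow, let $q_t$ be the quantile function of $\nu_t$, and write
$$A_t(v)=\int_0^vq_t(s)\,ds,\qquad\mathcal D=\partial_{xx}+\partial_x .$$

Our candidate for $\log H$ in the worst case is the rank-based diffusion
$$d\xi_t=-\tfrac12\rho_t\,dt-\sqrt{\rho_t}\,d\beta_t,\qquad\rho_t=q_t\big(G(t,\xi_t)\big),\qquad G(t,x)=\mathbb P(\xi_t>x),\tag{3.1}$$
where $\xi_0=0$ and $\beta$ is a Brownian motion. The associated forward equation is
$$\partial_tG=\tfrac12\,\mathcal D A_t(G),\qquad G(0,x)=1_{\{x<0\}}.\tag{3.2}$$
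A *solution* of (3.2) is the family of tail functions of a weakly continuous family of laws on $\mathbb R$ such that, for each $t$, we have $\int e^xG(t,x)\,dx\le1$ and $G(t)-G(0)=\frac12\mathcal D\int_0^tA_s(G(s))\,ds$ in the sense of distributions.

**Proposition 3.1.** *Let $\nu\in\mathcal V$.*

1. *Equation (3.2) has exactly one solution $G$.*
2. *Equation (3.1) has a weak solution with tail function $G$. For a.e. $t$, the law of $\xi_t$ has no atom, so that $\rho_t$ has law $\nu_t$. The process $e^\xi$ is a martingale, and $\mathbb E[\sup_te^{p\xi_t}+\int_0^Te^{p\xi_t}\rho_t\,dt]<\infty$ for all $p\ge1$.*
3. *This solution is a limit in law of solutions $\xi^n$ of (3.1), with $q$ replaced by $q^n$ and with $\xi_0^n\le0$. Here $q^n\to q$ in $L^1([0,T]\times(0,1))$. Each $q^n$ is nondecreasing in $v$, bounded away from zero, and independent of $t$ if $\nu$ is. The functions $q^n$ and the tail functions $G^n$ of $\xi^n$ are smooth and bounded, with bounded derivatives.*

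Existence and uniqueness for continuous, time-independent coefficients are due to Jourdain and Reygner [12]. The Appendix proves the version above. We set
$$M(\nu)=\mathbb E[e^{2\xi_T}]=2\int_{\mathbb R}e^{2x}G(T,x)\,dx\in(1,\infty).\tag{3.3}$$

The first part of the next lemma is the Hansen–Jagannathan bound [7].

**Lemma 3.1.** *(i) Let $\mathbb P$ be a prior under which $b_t=\hat b(\Sigma_t)$ and $H$ is a square-integrable martingale. Then every $\alpha\in\mathcal A$ satisfies $\mathbb E[H_TX_T^\alpha]=x_0$, and*
$$\mathbb E[X^\alpha_T]-x_0\le\sqrt{(\mathbb E[H_T^2]-1)\operatorname{Var}(X_T^\alpha)},\qquad J(\alpha,\mathbb P)\ge-x_0-\frac{\mathbb E[H_T^2]-1}{4\lambda}.\tag{3.4}$$
*(ii) For each $\nu\in\mathcal V$ there is such a prior $\mathbb P^\nu$, under which $\log H$ has the law of $\xi$ and $R_t=q_t(G(t,\log H_t))$.*

**Proof.** (i) Here $dH=-H\,a(\Sigma)^\top\Sigma^{1/2}dW$, so $HX^\alpha$ is a local martingale. It is dominated by $\sup H\sup|X^\alpha|\in L^1$, hence is a martingale. Thus $\mathbb E[X_T^\alpha]-x_0=-\operatorname{Cov}(H_T,X_T^\alpha)$, and Cauchy–Schwarz gives the first inequality. Minimizing over the value of the variance gives the second.

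(ii) By the Jankov–von Neumann selection theorem, there is a Borel map $t\mapsto\mu_t\in\mathcal N$ with $\mu_t\circ R^{-1}=\nu_t$ for a.e. $t$. Enlarge the space carrying $\xi$ by an independent uniform variable $V$, known at time zero, and an independent $d$-dimensional Brownian motion $W'$.

Disintegrating $dt\,\mu_t(d\Sigma)$ with respect to $(t,R(\Sigma))$ gives a Borel map $s$ such that $\tilde\Sigma_t=s(t,\rho_t,V)$ has law $\mu_t$ and $R(\tilde\Sigma_t)=\rho_t$, for a.e. $t$. With the unit vector $e_t=\tilde\Sigma_t^{1/2}a(\tilde\Sigma_t)/R(\tilde\Sigma_t)^{1/2}$, define
$$dW=e\,d\beta+(I-ee^\top)\,dW',\qquad d\tilde B=\hat b(\tilde\Sigma)\,dt+\tilde\Sigma^{1/2}dW .$$
Then $W$ is a Brownian motion, and $a(\tilde\Sigma)^\top d\tilde B=\rho\,dt+\sqrt\rho\,d\beta$. Since $\tilde\Sigma$ is the density of $\langle\tilde B\rangle$, the decomposition of $\tilde B$ also holds in its own filtration. The law of $\tilde B$ is the required prior. ∎

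We now construct strategies that perform well under all priors.

A *test function* is a continuous $f:[0,T]\times\mathbb R\to(0,\infty)$ with $f(T,x)\le e^x$, which is $C^{1,2}$ on $(0,T)\times\mathbb R$ and satisfies there, for some $C>0$,
$$f_x>0,\qquad|f_{xx}|\le Cf_x,\qquad0\le-f_t\le C\,\mathcal Df .\tag{3.5}$$
These conditions give $-f_t\le C'f_x$, and therefore
$$f(T,x)\le f(t,x)\le f(T,x+C'T).\tag{3.6}$$
Hence, for $0<t<T$, the map $f(t,\cdot)$ is a bijection onto an interval $(0,\bar y)$, with $\bar y\le\infty$ independent of $t$.

Define the feedback function $\pi$ by
$$\pi(t,f(t,x))=f_x(t,x),$$
and by $\pi=0$ outside $(0,\bar y)$. Since $\log f_x$ is Lipschitz in $x$, the derivative $f_x(t,x)$ is comparable to the increments of $f(t,\cdot)$ over $[x-1,x]$ and over $[x,x+1]$. Thus $\pi(t,y)\le C''\min(y,\bar y-y)$ on $(0,\bar y)$. Also $|\pi_y|\le C$ there, so $\pi$ is Lipschitz in $y$. Let
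$$dY_t=-\pi(t,Y_t)\,dL_t,\quad Y_0=y_0:=f(0,0),\qquad\alpha_t^f=\frac{\pi(t,Y_t)}{2\lambda}\,a(\Sigma_t).\tag{3.7}$$
The bound on $\pi$ keeps $Y$ in $(0,\bar y)$. The wealth of $\alpha^f$ is $x_0+(y_0-Y)/(2\lambda)$.

With $h=e^x$, put
$$u(t,h)=\int_0^hf(t,\log s)\,ds,\qquad z=h^2u_{hh}=e^xf_x .$$
Then $z$ tends to zero as $x\to-\infty$, and $z_x=e^x\mathcal Df\ge0$. Hence $0\le-u_t\le Cz$. Finally, let
$$g(t,r)=\sup_{h>0}\Big[-u_t-\frac r2z\Big](t,h),\qquad F(f,\nu)=u(0,1)-\int_0^T\!\!\int g(t,r)\,\nu_t(dr)\,dt .\tag{3.8}$$
The function $g(t,\cdot)$ is convex and nonincreasing, with values in $[0,\infty]$. It acts as a Lagrange multiplier for the constraint on the law of $R_t$.

**Theorem 3.1 (Verification theorem).** *Let $f$ be a test function. Assume that $f$ is bounded, or that $R_t$ is bounded uniformly over the priors. Then $\alpha^f\in\mathcal A$. For every prior $\mathbb P$, with flow $\nu$,*
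$$y_0-\tfrac12\mathbb E_{\mathbb P}[Y_T^2]\ge F(f,\nu),\qquad J(\alpha^f,\mathbb P)\le-x_0-\frac{2F(f,\nu)-1}{4\lambda}.\tag{3.9}$$

**Remark 3.1.** Suppose that $f_t+\frac12\rho(t,x)\mathcal Df=0$, where $\rho$ is nonincreasing in $x$. Then
$$\partial_x\Big[-u_t-\frac r2z\Big]=\frac12e^x\big(\rho(t,x)-r\big)\mathcal Df .$$
Since $\mathcal Df\ge0$, the supremum defining $g(t,\rho(t,x))$ is attained at $h=e^x$:
$$g(t,\rho(t,x))=-\big[u_t+\tfrac12\rho(t,x)\,z\big](t,e^x).\tag{3.10}$$
This is why the worst case orders the risk premia by rank.

**Proof of Theorem 3.1.** Let $N$ be the local martingale part of $L$. Since $\pi\ge0$ and $L$ has nonnegative drift,
$$0\le Y_t\le y_0-\int_0^t\pi\,dN .\tag{3.11}$$
If $f$ is bounded, so are $Y$ and $\pi$, and admissibility follows from $\bar m<\infty$. If $R$ is bounded, it follows from (3.11), the bound $\pi\le C''Y$, and the inequalities of Doob and Gronwall.

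For $y\in(0,\bar y)$, let $w(t,y)=\sup_{h>0}[hy-u(t,h)]\ge0$. A maximizer $h=e^x$ solves $f(t,x)=y$. By (3.6), it stays in a compact subset of $(0,\infty)$ when $y$ stays in a compact subset of $(0,\bar y)$. So $w$ is continuous. It is $C^{1,2}$ for $0<t<T$, with
$$w_t=-u_t,\qquad\pi w_y=\pi^2w_{yy}=z .$$
Moreover $w(0,y_0)=y_0-u(0,1)$. Since $u(T,h)\le h^2/2$, we also have $w(T,y)\ge y^2/2$.

Itô's formula gives $dw(t,Y_t)=(-u_t+\frac12R_tz)\,dt-z\,dL_t$, where $u_t$ and $z$ are evaluated at the maximizer for $Y_t$. Let $\tau$ be the exit time of $Y$ from a compact subinterval of $(0,\bar y)$. Both $u_t$ and $z$ are bounded up to $\tau$, and the drift rate of $L$ is at least $R$. Hence
$$\mathbb E[w(t\wedge\tau,Y_{t\wedge\tau})]\le y_0-u(0,1)+\mathbb E\int_0^{t\wedge\tau}\Big(-u_t-\frac12R_sz\Big)ds .\tag{3.12}$$
The integrand is at most $g(s,R_s)$, which is nonnegative. By Fatou's lemma,
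$$\mathbb E[w(t,Y_t)]\le y_0-F(f,\nu),\qquad t\le T.\tag{3.13}$$
Taking $t=T$ gives the first inequality in (3.9). The second follows from the identity
$$J(\alpha,\mathbb P)=-x_0+\frac1{4\lambda}\Big(\mathbb E[Y_T^2]-2y_0+1-(\mathbb E[Y_T]-1)^2\Big),\tag{3.14}$$
which holds whenever $X_T^\alpha=x_0+(y_0-Y_T)/(2\lambda)$. ∎

## 4 Separation principle and explicit solutions

We first show that the bounds (3.4) and (3.9) meet for each fixed flow. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For an integer $k\ge1$, define $\phi_k$ by
$$\phi_k(x)=e^x\ \text{ for }x\le k,\qquad(e^x\phi_k')'=2e^{2x}\chi(x-k).$$
Then $\phi_k$ is bounded and nondecreasing in $k$, and
$$\min(e^x,e^k)\le\phi_k\le e^x,\qquad\mathcal D\phi_k\ge0,\qquad e^x\phi_k'\le e^{2k+2}.$$
Furthermore, $e^{|x|}\phi_k'$ lies between two positive constants, and $e^{|x|}\phi_k''$ is bounded. The functions $\Lambda_k(h)=\int_0^h\phi_k(\log s)\,ds$ increase to $h^2/2$.

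Let $\mathcal T_k$ be the set of test functions with $f(T,\cdot)=\phi_k$ and $z\le e^{2k+2}$. This set is convex, its elements are bounded by (3.6), and $F(\cdot,\nu)$ is concave on it. For $f\in\mathcal T_k$, the function $g$ is bounded and $\frac12e^{2k+2}$-Lipschitz in $r$.

**Lemma 4.1.** *Let $\nu\in\mathcal V$, and let $\xi$ be given by Proposition 3.1. Then*
$$\Psi_k(\nu):=\sup_{f\in\mathcal T_k}F(f,\nu)=\mathbb E[\Lambda_k(e^{\xi_T})].$$
*In particular, $\Psi_k(\nu)$ increases to $M(\nu)/2$.*

**Proof.** For $f\in\mathcal T_k$, Itô's formula gives
$$du(t,e^{\xi_t})=\big(u_t+\tfrac12\rho_tz\big)dt+f(t,\xi_t)\,de^{\xi_t}.\tag{4.1}$$
The drift is at least $-g(t,\rho_t)$, and the stochastic integral is a martingale. Hence $\mathbb E[\Lambda_k(e^{\xi_T})]\ge F(f,\nu)$.

For the reverse inequality, take the approximations of Proposition 3.1(3). The function $\rho^n(t,x)=q_t^n(G^n(t,x))$ is nonincreasing in $x$. Let $\eta^{t,x}$ solve
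$$d\eta_s=\tfrac12\rho^n(s,\eta_s)\,ds+\sqrt{\rho^n(s,\eta_s)}\,d\beta_s,\qquad\eta_t=x,$$
and set $f^n(t,x)=\mathbb E[\phi_k(\eta_T^{t,x})]$. This function is smooth with bounded derivatives, and
$$f^n_t+\tfrac12\rho^n\,\mathcal Df^n=0,\qquad f^n(T,\cdot)=\phi_k .\tag{4.2}$$

We check that $f^n\in\mathcal T_k$. The coefficients have bounded derivatives, and $\partial_x\eta$ is a stochastic exponential with bounded coefficients. So, for fixed $n$, the variables $e^{|\eta_T-x|}$, $\partial_x\eta_T$, $1/\partial_x\eta_T$ and $\partial_{xx}\eta_T$ have moments of every order, bounded in $(t,x)$. Differentiating under the expectation, and using Jensen's inequality for the lower bound, we get
$$C^{-1}e^{-|x|}\le f_x^n\le Ce^{-|x|},\qquad|f^n_{xx}|\le Ce^{-|x|}.$$
The bounded functions $p=\mathcal Df^n$ and $z=e^xf_x^n$ solve
$$p_t+\tfrac12\mathcal D(\rho^np)=0,\qquad z_t+\tfrac12(\rho^nz_x)_x-\tfrac12\rho^nz_x=0 .$$
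The maximum principle gives $p\ge0$ and $z\le e^{2k+2}$. With (4.2), this proves $f^n\in\mathcal T_k$.

Now apply (4.1) to $f^n$ and $\xi^n$, and let $u^n,g^n$ be associated with $f^n$. By (3.10), the inequality $\xi_0^n\le0$ and the Lipschitz bound on $g^n$,
$$\mathbb E[\Lambda_k(e^{\xi_T^n})]=\mathbb E[u^n(0,e^{\xi^n_0})]-\int_0^T\!\!\int_0^1g^n(t,q_t^n(v))\,dv\,dt\le F(f^n,\nu)+\tfrac12e^{2k+2}\|q^n-q\|_{L^1}.$$
Since $\Lambda_k$ is continuous and nonnegative, letting $n\to\infty$ gives $\mathbb E[\Lambda_k(e^{\xi_T})]\le\Psi_k(\nu)$. ∎

We can now state the main result.

**Theorem 4.1 (Separation principle for laws).** *Assume (H), in the setting of Section 2.*

1. *The function $M$ of (3.3) attains its minimum $M^*$ over $\mathcal V$ at a flow $\nu^*$. In case (a), one can take $\nu^*_t=\underline\nu$ for all $t$.*
2. *The value of (2.2) is*
$$V_0=-x_0-\frac{M^*-1}{4\lambda}.\tag{4.3}$$
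3. *Let $\mathbb P^*=\mathbb P^{\nu^*}$ be the rank-based prior. There is $\alpha^*\in\mathcal A$, a nonnegative multiple of $a(\Sigma_t)$ at each time, such that*
$$J(\alpha^*,\mathbb P)\le V_0\le J(\alpha,\mathbb P^*)\qquad\text{for all }\alpha\in\mathcal A,\ \mathbb P\in\mathcal P .$$
*Under $\mathbb P^*$, its terminal wealth is $x_0+(M^*-H_T)/(2\lambda)$.*
4. *For every $\varepsilon>0$, some Lipschitz feedback strategy (3.7) with bounded wealth is $\varepsilon$-optimal.*

**Proof.** *Step 1: the least favorable flow.* We prove assertion 1, and find $f_k\in\mathcal T_k$ such that
$$F_k:=\inf_{\nu\in\mathcal V}F(f_k,\nu)\longrightarrow M^*/2 .\tag{4.4}$$

In case (a), $F(f,\nu)\ge F(f,\underline\nu)$ for all $f\in\mathcal T_k$ and $\nu\in\mathcal V$, because $g(t,\cdot)$ is bounded, convex and nonincreasing. Both claims then follow from Lemma 4.1.

In case (b), identify a flow with the measure $dt\,\nu_t(dr)$ on $[0,T]\times(0,\infty)$. The set $\mathcal V$ is convex and tight. It is also weakly closed. Indeed, the average of a flow over a time interval lies in the closed convex set $\mathcal R$. This property passes to weak limits, and Lebesgue differentiation then shows that the limit is a flow. So $\mathcal V$ is compact.

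For $f\in\mathcal T_k$, the map $F(f,\cdot)$ is affine. It is continuous, since the time marginal is fixed and $g$ is bounded, measurable in $t$ and continuous in $r$. Fan's minimax theorem [4] allows the exchange of $\sup$ and $\min$ for a function that is concave in the first variable, and convex and lower semicontinuous in a second variable ranging over a compact convex set. Therefore
$$\sup_{f\in\mathcal T_k}\min_{\nu\in\mathcal V}F(f,\nu)=\min_{\nu\in\mathcal V}\Psi_k(\nu).$$
The functions $\Psi_k$ are lower semicontinuous and increase to $M/2$ on the compact set $\mathcal V$. Hence $M$ attains its minimum, and $\min\Psi_k\uparrow M^*/2$. This proves (4.4).

Assertions 2 and 4, and the inequality $V_0\le J(\alpha,\mathbb P^*)$, now follow from (3.4), (3.9) and (4.4).

Write $Y^k$, $y_0^k$ and $\pi_t^k=\pi^k(t,Y_t^k)$ for the objects (3.7) associated with $f_k$. Lemma 3.1 gives $y_0^k=\mathbb E_{\mathbb P^*}[H_TY_T^k]$. Thus
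$$F_k\le y_0^k-\tfrac12\mathbb E_{\mathbb P^*}[(Y_T^k)^2]=\tfrac12M^*-\tfrac12\mathbb E_{\mathbb P^*}[(Y_T^k-H_T)^2].$$
So $Y_T^k\to H_T$ in $L^2(\mathbb P^*)$, and $y_0^k\to M^*$. Discarding finitely many $k$, we may assume $F_k\ge0$ and $y_0^k\le2M^*$.

*Step 2: a uniform estimate.* We claim that
$$\sup_k\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\int_0^T(\pi_t^k)^2R_t\,dt<\infty .\tag{4.5}$$
We drop the index $k$. In this step, $C$ denotes constants that depend only on $T$, $\bar m$ and $M^*$.

Put $\bar r=2\bar m$ and $\gamma(t)=g(t,\bar r)$. Markov's inequality gives $\nu_t^*((0,\bar r])\ge\frac12$. Since $g$ is nonnegative and nonincreasing in $r$, and $F(f,\nu^*)\ge0$,
$$\int_0^T\gamma\,dt\le2u(0,1)\le2y_0\le4M^* .$$
By the definition of $g$,
$$-u_t\le\tfrac12\bar r\,z+\gamma(t).\tag{4.6}$$
Apply Itô's formula to $u$ along a driftless geometric Brownian motion with variance rate $\bar r$. Using (4.6) and $\Lambda_k(h)\le h^2/2$, we find
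$$u(t,h)\le\tfrac12e^{\bar rT}h^2+4M^*,\qquad\text{hence}\qquad w(t,y)\ge\tfrac12e^{-\bar rT}y^2-4M^* .$$
By (3.13), it follows that $\mathbb E_{\mathbb P}[Y_t^2]\le C$ for all $t$ and all priors.

Since $u$ is convex in $h$ and nonnegative, $f(t,x)\le u(t,2h+1)/(h+1)\le C(1+h)$. Since $z$ is nondecreasing in $x$,
$$(1-e^{-1})f_x(t,x)\le\int_x^{x+1}f_x(t,s)\,ds\le f(t,x+1)\le C(1+h).$$
This has two consequences. First, $f_x^2\le C(f_x+z)$, so
$$f_x^2\le C(1+z).\tag{4.7}$$
Second, because $z\le e^{2k+2}$ and $f\ge\phi_k\ge\min(h,e^k)$,
$$z\le\min\big(C(1+h^2),e^{2k+2}\big)\le C(1+f^2).$$
Evaluated along $Y$, this gives $\mathbb E_{\mathbb P}\int_0^Tz\,dt\le C$. Insert (4.6) into (3.12), use $w\ge0$, and remove the localization. We obtain
$$\mathbb E_{\mathbb P}\int_0^TR_tz\,dt\le2y_0+2\int_0^T\gamma\,dt+\bar r\,\mathbb E_{\mathbb P}\int_0^Tz\,dt\le C .$$
With (4.7), this proves (4.5).

*Step 3: the optimal strategy.* Define, pointwise on $[0,T]\times\Omega$,
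$$\pi^*=\sup_{j\ge1}\ \operatorname*{lim\,med}_k\,(\pi^k\wedge j),$$
replacing infinite values by zero. Set
$$\alpha^*=\frac{\pi^*}{2\lambda}\,a(\Sigma),\qquad Y^*=M^*-\int\pi^*dL .$$

Fix a prior, and let $m$ be the finite measure $R_t\,dt\,d\mathbb P$ on the predictable $\sigma$-field. By Remark 2.1, $\pi^*$ agrees a.e. with a predictable process. By (4.5), $\int(\pi^k-\pi^k\wedge j)\,dm\le C/j$ for all $k$. Remark 2.1 and monotone convergence therefore give
$$\int\pi^*\psi\,dm=\operatorname*{lim\,med}_k\int\pi^k\psi\,dm$$
for every bounded predictable $\psi$. By (4.5) again, $\|\pi^*\|_{L^2(m)}$ is bounded uniformly over the priors, and the identity extends to all $\psi\in L^2(m)$.

By the Hahn–Banach theorem, $\pi^*$ lies in the closed convex hull of $\{\pi^k:k\ge l\}$ for every $l$. Choose convex combinations $\tilde\pi^l$ of these tails that converge to $\pi^*$ in $L^2(m)$. Let $\tilde Y^l$ be the same combinations of the $Y^k$.

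Then $\tilde Y^l\to Y^*$ uniformly in probability. The initial values converge by Step 1, and the martingale parts converge by Doob's inequality. For the drifts, use
$$\int_0^T|\tilde\pi^l-\pi^*|\,|a(\Sigma)^\top b|\,dt\le\Big(\int_0^T|\tilde\pi^l-\pi^*|^2R\,dt\Big)^{1/2}\Big(\int_0^Tb^\top\Sigma^{-1}b\,dt\Big)^{1/2}.$$
In particular $Y^*\ge0$, so (3.11) holds for $Y^*$. Doob's inequality then shows that $\alpha^*\in\mathcal A$.

By (3.9), $\mathbb E_{\mathbb P}[(Y_T^k)^2]\le2y_0^k-2F_k$, and the right side tends to $M^*$. Convexity and Fatou's lemma give $\mathbb E_{\mathbb P}[(Y_T^*)^2]\le M^*$. Now (3.14), with $y_0=M^*$, yields $J(\alpha^*,\mathbb P)\le V_0$.

Finally, $\mathbb E_{\mathbb P^*}[H_TY_T^*]=M^*$ by Lemma 3.1. Hence $\mathbb E_{\mathbb P^*}[(Y_T^*-H_T)^2]\le0$, which identifies the terminal wealth. ∎

**Remark 4.1.** In case (a), suppose that $\underline\nu$ is not a point mass. Let $r_0$ be the bottom of its support and $r_1$ its mean. Under $\mathbb P^*$ we have $\frac d{dt}\mathbb E[H_t^2]=\mathbb E[H_t^2R_t]$, where $R_t$ is a nonconstant, nonincreasing function of $H_t$. Chebyshev's covariance inequality gives
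$$e^{r_0T}<M^*<e^{r_1T}.$$
So the Black–Scholes model with the smallest risk premium is too pessimistic, and the one with the average risk premium is too optimistic.

### 4.1 Example 1: only the range is known

Let the drift $b\ne0$ be known, and let $\mathcal N$ be the set of all laws on a compact set $\Gamma\subset\mathbb S$. Then (a) holds with $\underline\nu=\delta_{R^*}$, where $R^*=\min_\Gamma R$. The process $\xi$ is a Brownian motion with drift, and $M^*=e^{R^*T}$. So (4.3) is the value in [10, Theorem 4.1], here without a concavity condition.

For $f=e^{x+R^*(T-t)}$, we have $\pi(t,y)=y$ and $g(t,r)=0$ for $r\ge R^*$. By Theorem 3.1, the strategy
$$\alpha_t=\Big[x_0+\frac{e^{R^*T}}{2\lambda}-X_t^\alpha\Big]\Sigma_t^{-1}b$$
is optimal. Under a constant worst-case covariance, it coincides with the strategy of [10].

More generally, let $\Theta$ be a compact convex set of pairs $(b,\Sigma)$ with $b\neq0$. Take for $\Gamma$ its projection and for $\Delta(\Sigma)$ its sections. The same argument gives the value of [20], with $R^*=\min_\Theta b^\top\Sigma^{-1}b$.

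### 4.2 Example 2: uniformly distributed volatility

Let $d=1$, let the drift $b>0$ be known, and suppose that $\Sigma_t^{1/2}$ is uniform on $[\underline\sigma,\bar\sigma]$, where $0<\underline\sigma<\bar\sigma$. Then (3.2) is the equation that Fokas and Yortsos [5] linearized in their study of two-phase flow. We use a form of their transformation.

Put $p_1=b/\bar\sigma$ and $p_2=b/\underline\sigma$, and let $\Phi$ be the standard normal distribution function. The solution of $\psi_t=\frac12\psi_{\eta\eta}$ with $\psi(0,\eta)=\min(e^{p_1\eta},e^{p_2\eta})$ is $\psi=\psi_1+\psi_2$, where
$$\psi_1=e^{p_1\eta+p_1^2t/2}\,\Phi\Big(\frac{\eta+p_1t}{\sqrt t}\Big),\qquad\psi_2=e^{p_2\eta+p_2^2t/2}\,\Phi\Big(-\frac{\eta+p_2t}{\sqrt t}\Big).$$
We have $\psi_\eta=p_1\psi_1+p_2\psi_2$, so $p_1\le\psi_\eta/\psi\le p_2$. The relation $e^x=\psi(t,\eta)$ therefore defines a function $\eta(t,x)$.

**Theorem 4.2.** *In this setting,*
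$$M^*=\frac2{\underline\sigma+\bar\sigma}\Big[\bar\sigma\,e^{p_1^2T}\,\Phi\big(p_1\sqrt{2T}\big)+\underline\sigma\,e^{p_2^2T}\,\Phi\big(-p_2\sqrt{2T}\big)\Big].\tag{4.8}$$
*The feedback strategy (3.7) is optimal for*
$$f(t,x)=2e^{-x}\int_{-\infty}^{\eta(t,x)}\psi(2T-t,s)\,\psi_\eta(t,s)\,ds .$$

**Proof.** Let $\delta=1/p_1-1/p_2$ and $S(v)=1/p_1-\delta v$. Then $q=S^{-2}$ and $A=(1/S-p_1)/\delta$. We claim that
$$G(t,x)=\frac{p_2\psi_2}{\psi_\eta}\big(t,\eta(t,x)\big).$$

The functions $\psi_1$ and $\psi_2$ are the heat extensions of the parts of $\psi(0,\cdot)$ on the positive and negative half-lines. The Gaussian kernel representation shows that $\psi_2/\psi_1$ decreases in $\eta$ from $\infty$ to $0$. So $G(t,\cdot)$ is a tail function. It tends to $1_{\{x<0\}}$ as $t\downarrow0$ for $x\ne0$, and $\int e^xG\,dx=p_2\int\psi_2\,d\eta=1$. Next,
$$\eta_x=\frac\psi{\psi_\eta}=S(G),\qquad\eta_t=-\frac{\psi_{\eta\eta}}{2\psi_\eta}=-\frac12(\partial_x+1)\frac1{S(G)} .$$
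Equating the mixed derivatives of $\eta$ gives (3.2). The claim follows by uniqueness.

By (3.3) and the symmetry of the heat semigroup,
$$M^*=2p_2\int_{\mathbb R}(\psi\psi_2)(T,\eta)\,d\eta=2p_2\int_{-\infty}^0e^{p_2\eta}\,\psi(2T,\eta)\,d\eta .$$
Write $c_i=\psi_i(2T,0)$. Integration by parts gives
$$\int_{-\infty}^0e^{p_2\eta}\psi_1(2T,\eta)\,d\eta=\frac{c_1-c_2}{p_1+p_2},\qquad\int_{-\infty}^0e^{p_2\eta}\psi_2(2T,\eta)\,d\eta=\frac{c_2}{p_2}.$$
Thus $M^*=2(p_2c_1+p_1c_2)/(p_1+p_2)$, which is (4.8).

For the strategy, let $\tilde\psi(t,\eta)=\psi(2T-t,\eta)$. The two heat equations give $\partial_t(\tilde\psi\psi_\eta)=\frac12\partial_\eta(\tilde\psi\psi_{\eta\eta}-\tilde\psi_\eta\psi_\eta)$. Using the formulas for $\eta_x$ and $\eta_t$, we find
$$f(T,x)=e^x,\qquad f+f_x=2\tilde\psi,\qquad\mathcal Df=\frac{2\tilde\psi_\eta\psi}{\psi_\eta},\qquad f_t=-\frac{\tilde\psi_\eta\psi_\eta}\psi=-\frac12q(G)\,\mathcal Df .$$

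Since $\log\psi(0,\cdot)$ is Lipschitz, the ratio $\psi(t,\eta)/\psi(0,\eta)$ lies between two positive constants for $t\le2T$. Hence $\mathcal Df$ is comparable to $e^x$. So is $f_x=e^{-x}\int_{-\infty}^xe^s\mathcal Df\,ds$. Thus $f$ is a test function.

By (3.10) and (4.1), $F(f,\underline\nu)=\frac12\mathbb E[e^{2\xi_T}]=M^*/2$. Since $R$ is bounded, Theorem 3.1 shows that $\alpha^f$ is optimal. ∎

### 4.3 Example 3: only the mean covariance is constrained

This case falls outside (H), but it has a direct solution.

**Proposition 4.1.** *Let the drift $b\neq0$ be known, and let $\mathcal N=\{\mu:\int\Sigma\,\mu(d\Sigma)\in\Gamma\}$, where $\Gamma\subset\mathbb S$ is convex and compact. Let $\Sigma^*$ minimize $R$ on $\Gamma$, with minimum $R^*$. Then*
$$V_0=-x_0-\frac{R^*T}{4\lambda},$$
*and the constant strategy $a(\Sigma^*)/(2\lambda)$ is optimal.*

**Proof.** The first-order condition at $\Sigma^*$ gives $a(\Sigma^*)^\top\Sigma\,a(\Sigma^*)\le R^*$ for $\Sigma\in\Gamma$. Under every prior, the constant strategy therefore has mean gain $R^*T/(2\lambda)$ and variance at most $R^*T/(4\lambda^2)$. This proves the upper bound.

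For $\varepsilon>0$, consider the model $\Sigma_t=\theta_t\Sigma^*$, where
$$\theta_t=\frac{H_t+\varepsilon}{1+\varepsilon},\qquad dH_t=-H_t\,\theta_t^{-1/2}\,b^\top(\Sigma^*)^{-1/2}dW_t,\qquad H_0=1 .$$
The process $H$ is a positive square-integrable martingale. So $\mathbb E[\Sigma_t]=\Sigma^*$, and the model defines a prior. Moreover,
$$\mathbb E[H_T^2]-1=R^*\,\mathbb E\int_0^T\frac{H_t^2}{\theta_t}\,dt\le(1+\varepsilon)R^*T .$$
Apply (3.4), whose proof does not use (H), and let $\varepsilon\to0$. ∎

## 5 Robust Sharpe ratio

Let $\mathcal S(\alpha,\mathbb P)=(\mathbb E_{\mathbb P}[X_T^\alpha]-x_0)/\operatorname{Var}_{\mathbb P}(X_T^\alpha)^{1/2}\in[-\infty,\infty]$, with the convention $0/0=0$.

**Corollary 5.1.** *Under (H), the best guaranteed Sharpe ratio is*
$$\underline{\mathcal S}:=\sup_{\alpha\in\mathcal A}\inf_{\mathbb P\in\mathcal P}\mathcal S(\alpha,\mathbb P)=\sqrt{M^*-1},$$
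*and $\alpha^*$ attains it.*

**Proof.** The upper bound is (3.4) under $\mathbb P^*$. Under any prior, Theorem 4.1 gives
$$\mathbb E[X_T^{\alpha^*}]-x_0\ge\lambda\operatorname{Var}(X_T^{\alpha^*})+\frac{M^*-1}{4\lambda}\ge\sqrt{(M^*-1)\operatorname{Var}(X_T^{\alpha^*})}.\qquad∎$$

For illustration, take the parameters of [10, Section 6.1]: $b=0.2$, $\underline\sigma=0.15$, $\bar\sigma=0.45$ and $T=1$. Knowing only the range of the volatility guarantees a Sharpe ratio of about $0.467$. Knowing that the volatility is uniform on this range guarantees about $0.657$, by (4.8).

In Examples 1 and 2, $M^*$ grows exponentially with $T$. In Example 3, its counterpart $1+R^*T$ is linear. Exponential tails give an intermediate rate.

**Theorem 5.1.** *Assume (H) with (a). Suppose that, for some $c\in(0,\infty)$,*
$$\underline\nu(\{r:1/r>y\})=e^{-(c+o(1))y}\qquad\text{as }y\to\infty .$$
*Let $\ell=2\log2-1$. Then, as $T\to\infty$,*
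$$\log M^*\sim2\sqrt{\ell cT},\qquad\log\underline{\mathcal S}\sim\sqrt{\ell cT}.$$
*Moreover, for every $T$ and every $\theta\in(0,c)$,*
$$M^*\ge K_\theta^{-1}\exp\big(2\sqrt{\ell\theta T}\big),\qquad K_\theta=\int e^{\theta/r}\,\underline\nu(dr)<\infty .\tag{5.1}$$

**Remark 5.1.** Let $d=1$, let $b\neq0$ be known, and let $\Sigma_t$ have a Gamma law with shape greater than one and rate $\gamma_0$. The theorem applies with $c=\gamma_0b^2$. The priors include every stationary Heston model with this variance law, whatever its correlation and speed of mean reversion.

**Proof of Theorem 5.1.** Let $\xi$ solve (3.1) for the constant flow $\underline\nu$.

*Lower bound.* We let an exponent vary with time, as in Gross's proof of hypercontractivity [6]. Define the absolutely continuous function $p:[0,T]\to[1,2]$ by
$$\int_1^{p(t)}\frac{s-1}{s^2}\,ds=\frac{\ell t}{2T},$$
so that $p(0)=1$ and $p(T)=2$. Let $m(t)=\mathbb E[e^{p(t)\xi_t}]$. Write $\tilde{\mathbb E}$ for the expectation under the density $e^{p(t)\xi_t}/m(t)$.

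By Itô's formula and the moment bounds of Proposition 3.1, $m$ is absolutely continuous, and
$$\dot m/m=\dot p\,\tilde{\mathbb E}[\xi_t]+\tfrac12p(p-1)\,\tilde{\mathbb E}[\rho_t].$$
Since $\rho_t$ has law $\underline\nu$ for a.e. $t$, the entropy inequality gives
$$\theta\,\tilde{\mathbb E}[1/\rho_t]\le p\,\tilde{\mathbb E}[\xi_t]-\log m+\log K_\theta .$$
Therefore
$$\frac d{dt}\,\frac{\log m-\log K_\theta}p\ge\tilde{\mathbb E}\Big[\frac{\theta\dot p}{p^2\rho_t}+\frac{(p-1)\rho_t}2\Big]\ge\sqrt{\frac{2\theta\dot p(p-1)}{p^2}}=\sqrt{\frac{\ell\theta}T}.$$
Integrating over $[0,T]$ gives $\frac12(\log M^*+\log K_\theta)\ge\sqrt{\ell\theta T}$, which is (5.1).

*Upper bound.* We compare $G$ with a travelling wave. For $\kappa>0$, let
$$Q(v)=\int_v^1\frac{q(s)}{A(s)+\kappa s}\,ds .$$
Define $Q^n$ in the same way from the approximations $q^n$ and their primitives $A^n$. Then $Q^n$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. Its inverse $\hat G$ satisfies
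$$(A^n(\hat G))'+A^n(\hat G)=-\kappa\hat G .$$

Hence $\hat G(x-\kappa t/2)$ solves the same equation as $G^n$ in the region $x\ge\kappa t/2$. It dominates $G^n$ on the parabolic boundary of this region, because $\hat G(0)=1$ and $\xi_0^n\le0$. Both functions have bounded derivatives, so the maximum principle gives $G^n(t,x)\le\hat G(x-\kappa t/2)$ throughout the region.

Thus $\xi_T^n$ is stochastically dominated by $\kappa T/2+Q^n(U)$, with $U$ uniform. Since $Q^n\to Q$ pointwise, the domination passes to the limit, and
$$M^*\le e^{\kappa T}\int_0^1e^{2Q(v)}\,dv .\tag{5.2}$$

Let $\bar q(s)=A(s)/s$, so that $\bar q\le q$ and $\bar q(1)\le\bar m$. We have
$$\frac{q(s)}{A(s)+\kappa s}=\frac d{ds}\log(\bar q(s)+\kappa)+\frac{\bar q(s)}{s(\bar q(s)+\kappa)} .$$
Fix $c'>c$. By the tail assumption, there is $y_1>0$ such that $q(e^{-y})\le c'/y$ for $y\ge y_1$. With $N=c'/\kappa$, it follows that
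$$Q(e^{-y})\le\log(1+\bar m/\kappa)+y_1+N\log(1+y/N).$$

On $(0,\infty)$, the function $(1+s)^2e^{-s}$ has maximum $e^\ell$ and integral $5$. So, for $N\ge1$,
$$\int_0^\infty(1+y/N)^{2N}e^{-y}\,dy=N\int_0^\infty\big[(1+s)^2e^{-s}\big]^Nds\le5Ne^{\ell N}.$$
Taking $\kappa=\sqrt{\ell c'/T}$ in (5.2) gives $\log M^*\le2\sqrt{\ell c'T}+O(\log T)$. To conclude, let $c'\downarrow c$ here and $\theta\uparrow c$ in (5.1). ∎

## A Appendix: The rank-based diffusion

We prove Proposition 3.1.

*Step 1: smooth equations.* By truncation and mollification, choose functions $q^n$ on $[0,T]\times\mathbb R$ with the properties stated in assertion 3. Choose a smooth nonincreasing $G_0^n$, equal to $1$ on $(-\infty,-1/n]$ and to $0$ on $[0,\infty)$. The equation
$$\partial_tG^n=\tfrac12\partial_x\big(q_t^n(G^n)\,\partial_xG^n\big)+\tfrac12q_t^n(G^n)\,\partial_xG^n,\qquad G^n(0,\cdot)=G_0^n,$$
is uniformly parabolic, and its data are smooth with bounded derivatives. By [16, Theorem V.8.1] and Schauder estimates, it has a bounded smooth solution with bounded derivatives.

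Let $\xi^n$ solve the equation in (3.1) with the given coefficient $\rho^n(t,x)=q_t^n(G^n(t,x))$ and with initial tail function $G^n_0$. Its tail function and $G^n$ are bounded solutions of the same linear Cauchy problem, so they coincide. In particular, $U_t^n=G^n(t,\xi_t^n)$ is uniform.

*Step 2: passage to the limit.* Since $q^n\to q$ in $L^1$, the processes $\rho_t^n=q_t^n(U_t^n)$ are uniformly integrable for $dt\otimes\mathbb P$. Their time integrals are therefore tight in $C([0,T])$. The martingale part of $\xi^n$ is a Brownian motion run at this clock, so the $\xi^n$ are tight too. Passing to a subsequence and using Skorokhod's representation, we may assume that $\xi^n\to\xi$ uniformly, almost surely.

Let $Z^n$ be the difference of two independent copies of $\xi^n$. By Tanaka's formula, its expected local times are bounded, uniformly in $n$ and in the level. The occupation formula then gives, for $\delta,\varepsilon>0$,
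$$\int_0^T\mathbb P(|Z_t^n|<\delta)\,dt\le\frac{C\delta}\varepsilon+\operatorname{Leb}\{(t,v)\in[0,T]\times(0,1):q_t^n(v)<\varepsilon\}.$$
Let $n\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. Since $q>0$, two independent copies of $\xi_t$ differ almost surely, for a.e. $t$. At such times $\xi_t$ has no atom, so $G^n(t,\cdot)$ converges uniformly to its tail function $G(t,\cdot)$. Hence $U_t^n\to U_t:=G(t,\xi_t)$, which is uniform.

Put $\rho_t=q_t(U_t)$. For any bounded continuous function $\tilde q$,
$$\mathbb E\int_0^T|\rho_t^n-\rho_t|\,dt\le\|q^n-\tilde q\|_{L^1}+\|q-\tilde q\|_{L^1}+\mathbb E\int_0^T|\tilde q_t(U_t^n)-\tilde q_t(U_t)|\,dt .$$
So $\rho^n\to\rho$ in $L^1(dt\otimes\mathbb P)$. The martingale problem for test functions in $C_c^2$ therefore passes to the limit, and $\xi$ is a weak solution of (3.1).

*Step 3: moments and the forward equation.* The process $H=e^\xi$ is a positive local martingale. Hence $\int e^xG\,dx=\mathbb E[H_t]\le1$ and $G(t,x)\le e^{-x}$. Since $q_t(1/2)\le2\bar m$, we have $\rho_t\le2\bar m$ whenever $H_t\ge2$. Thus
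$$H_t^p\rho_t\le2\bar mH_t^p+2^p\rho_t .$$
Itô's formula, localization, and the inequalities of Gronwall and Doob give the moment bounds and the martingale property.

For a.e. $t$, we have $\mathbb E[\rho_t1_{\{\xi_t>x\}}]=A_t(G(t,x))$. If $\varphi'\in C_c^\infty$, Itô's formula therefore yields
$$\int\varphi'\,\big(G(t)-G(0)\big)\,dx=\frac12\int_0^t\mathbb E\big[\rho_s(\varphi''-\varphi')(\xi_s)\big]ds=\frac12\int_0^t\!\!\int(\varphi'''-\varphi'')A_s(G)\,dx\,ds .$$
This is (3.2).

*Step 4: uniqueness.* We adapt Oleinik's energy argument; see [22, Chapter 5]. For two solutions $G$ and $\tilde G$, put
$$D_t=G(t)-\tilde G(t),\qquad\Xi_t=\tfrac12\big(A_t(G(t))-A_t(\tilde G(t))\big),\qquad\Pi_t=\int_0^t\Xi_s\,ds .$$
Then $\Xi_tD_t\ge0$. Convexity of $A_t$ gives $A_t(v)\le\bar mv$, so $|\Xi|\le\frac12\bar m(G+\tilde G)$. Thus $\Pi_t$ is bounded and tends to zero at $+\infty$.

The equation reads $(e^x\Pi_t')'=e^xD_t$. Since $\Pi_t$ is bounded, $e^x\Pi_t'=\int_{-\infty}^xe^sD_t(s)\,ds$. This function is bounded and vanishes at $-\infty$. Integration by parts gives
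$$\int e^x\,\Pi_t'\,\Pi_s'\,dx=-\int e^x\,\Pi_t\,D_s\,dx .$$
Consequently, $E(t)=\int e^x|\Pi_t'|^2dx$ satisfies
$$E(t)-E(s)=-\int_s^t\!\!\int e^x\,\Xi_\tau\,(D_t+D_s)\,dx\,d\tau .$$
Sum over a partition of $[0,t]$ and let its mesh tend to zero. Weak continuity of the two families of laws and dominated convergence give
$$E(t)=-2\int_0^t\!\!\int e^x\,\Xi_\tau D_\tau\,dx\,d\tau\le0 .$$
So $\Pi_t'=0$, and $G=\tilde G$. ∎

## References

[1] D. Bartl, M. Kupper and A. Neufeld. Duality theory for robust utility maximisation. *Finance Stoch.* 25, 2021.

[2] A. Dembo, M. Shkolnikov, S. R. S. Varadhan and O. Zeitouni. Large deviations for diffusions interacting through their ranks. *Comm. Pure Appl. Math.* 69, 2016.

[3] N. El Karoui, M. Jeanblanc-Picqué and S. Shreve. Robustness of the Black and Scholes formula. *Math. Finance* 8, 1998.

[4] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39, 1953.

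[5] A. S. Fokas and Y. C. Yortsos. On the exactly solvable equation $S_t=[(\beta S+\gamma)^{-2}S_x]_x+\alpha(\beta S+\gamma)^{-2}S_x$ occurring in two-phase flow in porous media. *SIAM J. Appl. Math.* 42, 1982.

[6] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.

[7] L. P. Hansen and R. Jagannathan. Implications of security market data for models of dynamic economies. *J. Political Economy* 99, 1991.

[8] P. G. Hansen. New formulations of ambiguous volatility with an application to optimal dynamic contracting. arXiv:2101.12306.

[9] M. Huesmann and D. Trevisan. A Benamou–Brenier formulation of martingale optimal transport. arXiv:1707.01493.

[10] A. Ismail and H. Pham. Robust Markowitz mean-variance portfolio selection under ambiguous covariance matrix. *Math. Finance* 29, 2019. arXiv:1610.06805.

[11] D. Itkin, B. Koch, M. Larsson and J. Teichmann. Ergodic robust maximization of asymptotic growth under stochastic volatility. Preprint, 2022.

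[12] B. Jourdain and J. Reygner. Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation. *Stoch. PDE: Anal. Comput.* 1, 2013. arXiv:1211.4818.

[13] R. L. Karandikar. On pathwise stochastic integration. *Stochastic Process. Appl.* 57, 1995.

[14] C. Kardaras and S. Robertson. Ergodic robust maximization of asymptotic growth. *Ann. Appl. Probab.* 31, 2021.

[15] J. Kim and H. Y. Wong. Robust stochastic optimization in diffusion markets. arXiv:2612.16151.

[16] O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type.* American Mathematical Society, 1968.

[17] H. Markowitz. Portfolio selection. *J. Finance* 7, 1952.

[18] P.-A. Meyer. Limites médiales, d'après Mokobodzki. *Séminaire de Probabilités VII*, Lecture Notes in Math. 321, Springer, 1973.

[19] M. Nutz. Pathwise construction of stochastic integrals. *Electron. Commun. Probab.* 17, 2012. arXiv:1108.2981.

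[20] H. Pham, X. Wei and C. Zhou. Portfolio diversification and model uncertainty: a robust dynamic mean-variance approach. *Math. Finance* 32, 2022. arXiv:1809.01464.

[21] M. Shkolnikov. Large systems of diffusions interacting through their ranks. *Stochastic Process. Appl.* 122, 2012.

[22] J. L. Vázquez. *The Porous Medium Equation: Mathematical Theory.* Oxford University Press, 2007.

[23] X. Y. Zhou and D. Li. Continuous-time mean-variance portfolio selection: a stochastic LQ framework. *Appl. Math. Optim.* 42, 2000.
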